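# Sharp complexity bounds for the MZ conjugate gradient algorithm and the cost of its line search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The MZ algorithm of Maiza, Ziadi, Saleh and Almaymuni combines a conjugate gradient parameter, Powell's restart test and a rescaled strong Wolfe line search. We determine how many iterations it needs in the worst case to reach $\|\nabla f\|\le\epsilon$, for functions with a Lipschitz gradient and a bounded level set. If any step satisfying the rescaled conditions may be accepted, the number is $\Theta(\epsilon^{-5})$. The shortest such step reduces it to $O(\epsilon^{-4})$. No deterministic rule does better if it uses only the gradients at the iterates and the values of $f$ on the search rays. With the ordinary strong Wolfe conditions, the same algorithm always stops within $O(\epsilon^{-3})$ iterations. The lower bounds hold in every dimension $n\ge 11$, for functions that depend on $\epsilon$ and, in the second bound, on the rule.

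**Keywords:** conjugate gradient methods; inexact line search; Powell restart; worst-case complexity; lower bounds

## 1. Introduction

We are concerned with the problem
$$f^*=\min_{x\in\mathbb R^n}f(x),\tag{P}$$
where $f$ is continuously differentiable and possibly nonconvex. With $g_k=\nabla f(x_k)$, a conjugate gradient (CG) method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.1}$$
The steplength is commonly required to satisfy the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^\top d_k,\qquad |g_{k+1}^\top d_k|\le-\sigma g_k^\top d_k.\tag{1.2}$$
A classical parameter is that of Polak, Ribière and Polyak, $\beta_k^{PRP}=g_{k+1}^\top(g_{k+1}-g_k)/\|g_k\|^2$. Powell [3] showed that it can fail to converge, and Gilbert and Nocedal [4] proved convergence for its positive part.

Maiza et al. [1] add $\|g_{k+1}\|^2/\|d_k\|^2$ to $\beta_k^{PRP}$ and use Powell's restart test [2]. To speed up convergence, they multiply both right-hand sides of (1.2) by $\|g_k\|^2/\|d_k\|^2$. Their main theorem states that $\liminf\|g_k\|=0$ and gives no rate.

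The benchmark for reaching $\|g_k\|\le\epsilon$ is $\epsilon^{-2}$ iterations. This order is essentially sharp for steepest descent [5], and no first-order method improves on it in high dimension [6]. Upper bounds are known for CG methods whose restart tests were designed for the purpose [7, 8]. Worst-case rates of unrestarted CG methods on strongly convex functions are studied in [9]. We know of no published complexity bound for the MZ algorithm or its line search.

Let $L$ be the Lipschitz constant of the gradient, let $D$ bound the diameter of the level set, and let $\Delta$ bound $f(x_0)-f^*$. Put
$$\Lambda=L\Delta/\epsilon^2,\qquad \kappa=LD/\epsilon .$$
We prove the following bounds for the MZ algorithm. The lower bounds require $n\ge11$ and $C_*\le\Lambda\le\kappa^2$, where $C_*$ is an absolute constant.

| Steplengths | Worst-case iterations | Order in $\epsilon$ |
|---|---|---|
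| Conditions of [1], arbitrary choice | $\Theta(\Lambda\kappa^3)$ | $\epsilon^{-5}$ |
| Conditions of [1], best deterministic rule (Section 2.1) | $\Theta(\Lambda\kappa^2)$ | $\epsilon^{-4}$ |
| Exact minimization on the ray | $\Theta(\Lambda\kappa^2)$ | $\epsilon^{-4}$ |
| Strong Wolfe conditions, arbitrary choice | $O(\Lambda\kappa)$ | at most $\epsilon^{-3}$ |

The main result is the second lower bound. It shows that the best rule for the rescaled search has a worse complexity than any rule for the search it replaces.

Several ideas are borrowed. The upper bounds quantify the observation of Gilbert and Nocedal [4] that long steps in slowly turning directions leave every bounded set. Prescribing iterates and then fitting a function goes back at least to [3]. Mascarenhas [10] used Whitney extension for this, and Diao [11] used interpolation in a tube around a polygon. Our curve uses Assouad's snowflake construction [12], in the spirit of Whitney's example [13]. Building the function during the run is the resisting oracle technique [14].

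Section 2 recalls the algorithm, Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 concludes.

## 2. The MZ conjugate gradient algorithm

### 2.1. The formula and the line search

Write
$$u_k=\frac{d_k}{\|d_k\|},\qquad \rho_k=\frac{\|g_k\|}{\|d_k\|},\qquad q_k=-\frac{g_k^\top d_k}{\|g_k\|^2},\qquad \ell_k=\|x_{k+1}-x_k\|.$$
The parameter and the line search conditions of [1] are
$$\beta_k^{MZ}=\frac{(1+\rho_k^2)\|g_{k+1}\|^2-g_{k+1}^\top g_k}{\|g_k\|^2},\tag{2.1}$$
$$f(x_{k+1})-f(x_k)\le\delta\rho_k^2\,\alpha_kg_k^\top d_k,\tag{2.2}$$
$$|g_{k+1}^\top d_k|\le-\sigma\rho_k^2\,g_k^\top d_k.\tag{2.3}$$
As in [1], we fix $\mu>1$ and $0<\delta<\sigma\le\frac{\mu-1}{\mu^2(\mu^2+1.2)}$. We use the same $\delta,\sigma$ in (1.2). Since $\mu^2\ge4(\mu-1)$, we have $\sigma<1/8$ and $\sigma\mu^2<1/4$.

**Algorithm 1 (MZ).** Start from $x_0$ with $d_0=-g_0$, and repeat the following steps.

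1. Stop if $\|g_k\|\le\epsilon$. Otherwise choose $\alpha_k>0$ and set $x_{k+1}=x_k+\alpha_kd_k$.
2. If $|g_{k+1}^\top g_k|\ge0.2\|g_{k+1}\|^2$, restart by setting $\beta_k=0$. Otherwise set $\beta_k=\beta_k^{MZ}$.
3. Compute $d_{k+1}$ from (1.1).

We denote the stopping index by $N_\epsilon$.

A step is *admissible* if it satisfies (2.2) and (2.3). It is *efficient* if it satisfies (2.3) and decreases $f$ at least as much as the shortest admissible step. The shortest admissible step is efficient, and so is a global minimizer on the ray.

A *line search rule* is a deterministic map that returns a step satisfying (2.3) and $f(x_{k+1})\le f(x_k)$. Its input consists of $x_j,g_j,d_j$ and the entire functions $\alpha\mapsto f(x_j+\alpha d_j)$, $\alpha\ge0$, for all $j\le k$. It may therefore use any number of function values and directional derivatives on the rays. Exact minimization is such a rule, as is any deterministic bracketing or interpolation scheme for (2.2)–(2.3).

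### 2.2. The sufficient descent property

The first assertion below is contained in [1, Theorems 2.1 and 2.2].

**Lemma 2.1.** *If all steps satisfy (2.3), then $q_k\ge1/\mu$ and $\rho_k\le\mu$. If all steps satisfy (1.2), then $q_k\ge1/2$ and $\rho_k\le2$. In both cases*
$$|g_{k+1}^\top u_k|\le\tfrac14|g_k^\top u_k|,\qquad \|u_{k+1}-u_k\|\le2\rho_{k+1}.\tag{2.4}$$

*Proof.* The restart test gives $0\le\beta_k\le(1.2+\rho_k^2)\|g_{k+1}\|^2/\|g_k\|^2$. Also $q_0=1$ and $\rho_kq_k\le1$. Under (2.3), the hypothesis $q_k\ge1/\mu$ yields
$$|q_{k+1}-1|\le\sigma(1.2+\rho_k^2)\rho_k^2q_k\le\sigma(1.2+\mu^2)\mu\le1-1/\mu .$$
Under (1.2), the hypothesis $q_k\in[\frac12,\frac32]$ yields $|q_{k+1}-1|\le\sigma(1.2q_k+1/q_k)<\frac12$. Induction proves the bounds on $q_k$ and $\rho_k$, and hence the first inequality of (2.4).

Finally, $u_{k+1}=\lambda u_k-g_{k+1}/\|d_{k+1}\|$ with $\lambda\ge0$. Taking norms gives $|\lambda-1|\le\rho_{k+1}$, and the second inequality follows. □

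## 3. The complexity analysis

**Assumption 3.1.** *The level set $\Omega=\{x:f(x)\le f(x_0)\}$ has diameter at most $D$, and $f(x_0)-f^*\le\Delta$.*

**Assumption 3.2.** *The function $f$ is continuously differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for $x,y\in\Omega$.*

In this section, $c$ and $C$ denote positive constants depending only on $\mu$ and $\delta$.

**Lemma 3.1.** *Under these assumptions, the shortest admissible step exists and decreases $f$ by at least $(g_k^\top u_k)^2/(4L)$.*

*Proof.* Let $\varphi(s)=f(x_k+su_k)$ and $p=-\varphi'(0)$. Since $\varphi$ is bounded below, there is a first $s^*>0$ with $\varphi'(s^*)=-\sigma\rho_k^2p$. On $[0,s^*)$ we have $\varphi'<-\sigma\rho_k^2p$. Thus $s^*$ is the shortest admissible step, and the segment lies in $\Omega$. On this segment $\varphi'(s)\le-p+Ls$, so $s^*\ge3p/(4L)$. Integrating over $[0,3p/(4L)]$ gives the claim. □

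**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies $N_\epsilon\le C\Lambda\kappa^a$, where*

1. *$a=3$ if all steps are admissible;*
2. *$a=2$ if all steps are efficient;*
3. *$a=1$ if all steps satisfy (1.2).*

*Proof.* Suppose $m\ge1$ and $\|g_k\|>\epsilon$ for all $k<m$. Then $\kappa\ge1$, because $\Omega$ contains a minimizer. By Lemma 2.1,
$$|g_k^\top u_k|=q_k\rho_k\|g_k\|\ge c\rho_k\epsilon,\qquad \ell_k\ge\frac{3|g_k^\top u_k|}{4L}.$$
Step $k$ therefore decreases $f$ by at least $c\epsilon\rho_k^a\ell_k$ in cases 1 and 3. By Lemma 3.1, it decreases $f$ by at least $c\epsilon^2\rho_k^2/L$ in case 2. In every case, a step with $d_k=-g_k$ decreases $f$ by at least $c\epsilon^2/L$, so there are at most $C\Lambda$ such steps.

Call $k$ *long* if $k+1<m$ and no restart occurs at $x_{k+1}$. All but $C\Lambda$ of the indices $k<m$ are long. For a long index, $g_{k+1}^\top(g_{k+1}-g_k)>0.8\|g_{k+1}\|^2$, so $\ell_k\ge0.8\epsilon/L$. The decrease is then at least $c\epsilon^2\rho_k^a/L$. Since $\rho_k$ is bounded at the other indices,
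$$\sum_{k<m}\rho_k^a\le C\Lambda.\tag{3.1}$$
Summation by parts, (2.4) and $\rho_0=1$ give
$$\sum_{k<m}\ell_k=u_{m-1}^\top(x_m-x_0)-\sum_{k=1}^{m-1}(u_k-u_{k-1})^\top(x_k-x_0)\le2D\sum_{k<m}\rho_k .$$
By (3.1) and Hölder's inequality,
$$0.8(m-C\Lambda)\le2\kappa\,m^{1-1/a}(C\Lambda)^{1/a}.$$
Hence $m\le C\Lambda\kappa^a$. □

In particular, $\liminf\|g_k\|=0$. The proof of this fact in [1] uses $\min_k\alpha_k>0$, which is not established there. Theorem 3.1 does not need that property.

## 4. Worst-case examples

### 4.1. The results and a normalization

The following theorems hold with absolute constants $c_*,C_*>0$.

**Theorem 4.1.** *Let $n\ge11$, and let $L,D,\Delta,\epsilon>0$ satisfy $C_*\le\Lambda\le\kappa^2$. There are $f$ and $x_0$ satisfying Assumptions 3.1 and 3.2, and a run of Algorithm 1 with admissible steps, such that $N_\epsilon\ge c_*\Lambda\kappa^3$.*

**Theorem 4.2.** *Let $n,L,D,\Delta,\epsilon$ be as in Theorem 4.1. For every line search rule, there are $f$ and $x_0$ satisfying Assumptions 3.1 and 3.2 on which Algorithm 1 with that rule has $N_\epsilon\ge c_*\Lambda\kappa^2$.*

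In both examples $\nabla f$ is $L$-Lipschitz on all of $\mathbb R^n$. Such functions have $f(x_0)-f^*\le LD^2/2$, which explains the condition $\Lambda\le\kappa^2$.

Take $a=3$ for Theorem 4.1 and $a=2$ for Theorem 4.2. Let $r_0$ be a large absolute constant, and let
$$R\ge r_0,\qquad 1\le B\le R^2,\qquad N=\lfloor BR^a/4\rfloor .$$
From now on, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are independent of $r_0,R,B,\mu,\delta,\sigma$. The number $r_0$ is fixed after all of them.

We shall construct $f$ on $\mathbb R^{11}$ and a compact set $Z$ of diameter $O(R)$ such that
$$\nabla f\text{ is }L_0\text{-Lipschitz},\quad f\ge\operatorname{dist}(\cdot,Z)^2-1,\quad f(x_0)\le CB,\quad \|g_k\|>\epsilon_0\ \ (k<N),\tag{4.1}$$
where $L_0$ and $\epsilon_0$ depend only on $r_0$.

This suffices. By (4.1), the level set has diameter $O(R)$ and the initial gap is $O(B)$. Rescaling the values and the argument of $f$ preserves $\kappa$, $\Lambda$, the algorithm and (2.2)–(2.3), and it turns rules into rules. We may therefore take $R=c'\kappa$ and $B=\min\{R^2,c'\Lambda\}$, with $c'>0$ depending only on $r_0$. For $n>11$, add half the squared norm of the extra variables.

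We use two classical facts about a compact set $Z\subset\mathbb R^{11}$.

- **Whitney–Glaeser extension** [15]. Suppose $h:Z\to\mathbb R$ and $G:Z\to\mathbb R^{11}$ satisfy $\|G(x)-G(y)\|\le M_0\|x-y\|$ and $|h(x)-h(y)-G(y)^\top(x-y)|\le M_0\|x-y\|^2$ for all $x,y\in Z$. Then $h$ extends to a function whose gradient is $CM_0$-Lipschitz and equals $G$ on $Z$.
- **Regularized distance** [16, Chapter VI, Theorem 2]. There is a function $W_Z$ with $C$-Lipschitz gradient such that $\operatorname{dist}(\cdot,Z)^2\le W_Z\le C\operatorname{dist}(\cdot,Z)^2$. It is a multiple of the square of Stein's regularized distance.

### 4.2. A long curve in a bounded set

Identify $\mathbb R^{11}$ with $\mathbb C\times\mathbb C^4\times\mathbb R$. Let $\Sigma$ be the projection onto $\mathbb C^4$, and let $\mathbf e$ be the last coordinate vector. Put $\theta=1/(a+1)$, and let $J$ be the least integer with $4^J\ge R^{a+1}$. For $0\le\phi\le R^{a+1}$, define
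$$\gamma(\phi)=\big(r(\phi)e^{i\phi},S(\phi),0\big),\qquad \frac1{r(\phi)}=\frac1R+\frac{e^{-\phi}}{r_0},$$
where the four coordinates of $S$ are
$$S_m(\phi)=\sum_{0\le j\le J,\ j\equiv m\ (\mathrm{mod}\ 4)}4^{j\theta}\exp(i4^{-j}\phi).$$
The first component spirals out towards a circle of radius $R$, and $S$ keeps different turns apart.

Since $r\ge R/2$ for $\phi\ge\log R$, the curve has length at least $R^{a+2}/3\ge N+2$. Parametrize its initial arc by arclength as $\Gamma(t)$, $-1\le t\le N+1$, and put
$$\omega(t)=\|\Gamma''(t)\|,\qquad H(t)=\int_t^{N+1}\omega(s)^a\,ds .$$
Call $t,t'$ *near* if their angles $\phi,\phi'$ differ by less than $1$, and *far* otherwise.

**Lemma 4.1.**

*(a) We have $\omega\asymp1/r$, $\|\Gamma'''\|\le C\omega^2$, $\|\Sigma\Gamma'\|\le C\omega$, $\|\Gamma\|\le CR$ and $0\le H\le CB$.*

*(b) If $t,t'$ are near, then $\omega(t)\asymp\omega(t')$ and $\|\Gamma(t)-\Gamma(t')\|\ge c|t-t'|$.*

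*(c) If $t,t'$ are far, then $Y=\|\Sigma(\Gamma(t)-\Gamma(t'))\|$ satisfies $Y\ge\frac1{10}$ and $|H(t)-H(t')|\le CY^2$.*

*Proof.* (a) We have $r'=r(1-r/R)$ and $\|S\|\le CR$, and the first three derivatives of $S$ are bounded by $2$. Thus $\|\gamma'\|\ge r$, and $\|\gamma^{(j)}\|\le Cr$ for $j=1,2,3$. For $w=re^{i\phi}$,
$$\operatorname{Im}(\overline{w'}w'')=r^2+2r'^2-rr''\ge r^2 .$$
Hence $\omega=\|\gamma'\wedge\gamma''\|/\|\gamma'\|^3\asymp1/r$. The chain rule gives the bounds on $\Gamma'''$ and $\Sigma\Gamma'$.

Next, $r^{-a}\le C(R^{-a}+r^{-1}e^{-\phi})$ and $dt\asymp r\,d\phi$. Therefore
$$|H(t)-H(t')|\le C(1+|t-t'|R^{-a}),\tag{4.2}$$
and in particular $H\le CB$.

(b) Between near parameters, $r$ changes by a factor of at most $e$. The first components of $\Gamma(t)$ and $\Gamma(t')$ are at distance at least $r(\phi)\sin|\phi-\phi'|\ge c|t-t'|$.

(c) Choose $j$ with $4^{-j}|\phi-\phi'|\in[1,4]$, and consider the coordinate of $S(\phi)-S(\phi')$ that contains the term of index $j$. This term has modulus at least $2\sin(\frac12)\,4^{j\theta}>0.95\cdot4^{j\theta}$.

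The terms of index $j-4,j-8,\dots$ contribute at most $2\cdot4^{j\theta}\sum_{l\ge1}4^{-4l\theta}\le\frac23\,4^{j\theta}$. Those of index $j+4,j+8,\dots$ contribute at most $4\cdot4^{j\theta}\sum_{l\ge1}4^{-4l(1-\theta)}<0.11\cdot4^{j\theta}$. Hence
$$Y\ge4^{j\theta}/6\ge|\phi-\phi'|^\theta/10 .$$
Since $1\le|\phi-\phi'|\le R^{a+1}$, inequality (4.2) gives
$$|H(t)-H(t')|\le C(1+|\phi-\phi'|R^{1-a})\le C|\phi-\phi'|^{2\theta}\le CY^2 .\qquad\square$$

It follows that, for all $t,t'$,
$$\|\Gamma(t)-\Gamma(t')\|\ge c\min\{1,|t-t'|\},\qquad |H(t)-H(t')|\le C\big(1+\|\Gamma(t)-\Gamma(t')\|^2\big).\tag{4.3}$$
We also have $|\omega'|\le C\omega^2$. Since $\omega\le C/r_0$, we may assume throughout that $\omega$ is as small as needed.

### 4.3. Steering the algorithm along the curve

Put $\omega_k=\omega(k)$, $T_k=\Gamma'(k)$ and $\nu_k=\Gamma''(k)/\omega_k$. For $0\le k\le N$, define
$$v_k=(-1)^k\mathbf e-\nu_k,\qquad \bar x_k=\Gamma(k)+\tfrac14(-1)^k\omega_k\mathbf e,\qquad p_k=\bar x_k+\tfrac14(-1)^k\xi_k\omega_k^2\mathbf e .$$
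Then $\|v_k\|^2=2$, $v_k\perp T_k$ and $v_k^\top v_{k-1}=O(\omega_k^2)$.

The gradients will be close to the vectors $v_k$, so the restart test will never be met. The numbers $\xi_k\in\{-K,K\}$ are controls that keep the size of the gradients from drifting.

**Lemma 4.2.** *There is an absolute constant $K$ with the following property. Let $\xi_0=\xi_1=K$, let $u_0$ be the unit vector from $p_0$ to $p_1$, let $x_0\in[p_0,p_1)$, and let $g_0=-4\omega_0u_0$.*

*Suppose that, successively for $k=1,\dots,N-1$, arbitrary numbers $\tau_k,\zeta_k\in[-\omega_k,\omega_k]$ are revealed and $x_k=p_k+\tau_ku_{k-1}$. At each stage one can choose $\xi_{k+1}$ and $g_k$ so that $g_k^\top u_{k-1}=\zeta_k$, no restart occurs, and the MZ direction $d_k$ points from $x_k$ to $p_{k+1}$. Moreover,*
$$u_{k-1}=T_k+\tfrac12\omega_kv_k+O(\omega_k^2),\qquad u_k=T_k-\tfrac12\omega_kv_k+O(\omega_k^2),\tag{4.4}$$
$$g_k=v_k+O(\omega_k),\qquad \rho_k=\sqrt2\,\omega_k+O(\omega_k^2).\tag{4.5}$$

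*Proof.* Write $\omega=\omega_k$. In this proof the $O$-constants do not depend on $K$. Terms such as $K^2\omega^3$ are absorbed into $O(\omega^2)$ by the choice of $r_0$. Define
$$P_k=\frac{\|d_k\|}{\|g_k\|^2},\qquad X_k=\frac{\log\big(2\omega_k(1+\rho_k^2)P_k\big)}{\omega_k},$$
so that $X_0=0$. Choose $\xi_{k+1}=-K$ if $X_{k-1}>0$, and $\xi_{k+1}=K$ otherwise. We prove the assertions by induction, together with the bound $|X_k|\le8K$.

*The directions.* Taylor's formula gives
$$p_{k\pm1}-p_k=\pm T_k-\tfrac12\omega v_k-\tfrac14(-1)^k(\xi_k+\xi_{k\pm1})\omega^2\mathbf e+O(\omega^2).$$
Both vectors have length $1+O(\omega^2)$. Let $u_k$ be the unit vector from $x_k$ to $p_{k+1}$.

Inductively $u_{k-1}=p_k-p_{k-1}+O(\omega^2)$, so $u_{k-1}$ is within $2\omega$ of $p_{k+1}-p_k$. Hence $p_{k+1}-x_k$ is within $2\omega^2$ of $(1-\tau_k)(p_{k+1}-p_k)$. It follows that $u_k=p_{k+1}-p_k+O(\omega^2)$, with a constant that does not grow with $k$.

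Consequently $u_k$ is a positive multiple of $u_{k-1}-\omega w_k$, where
$$w_k\perp u_{k-1},\qquad w_k=v_k+(-1)^k\bar\xi_k\omega\mathbf e+O(\omega),\qquad \bar\xi_k=\tfrac14(\xi_{k-1}+2\xi_k+\xi_{k+1}).$$
For $k\ge2$ this gives
$$w_k^\top w_{k-1}=-(\bar\xi_{k-1}+\bar\xi_k)\omega+O(\omega),\qquad w_k^\top u_{k-2}=O(\omega).\tag{4.6}$$

*The gradient.* We seek $g_k=\lambda_kw_k+\zeta_ku_{k-1}$. The direction $-g_k+\beta_{k-1}^{MZ}d_{k-1}$ equals $(\lambda_k/\omega)(u_{k-1}-\omega w_k)$ precisely when
$$\lambda_k=\omega\big(\beta_{k-1}^{MZ}\|d_{k-1}\|-\zeta_k\big).$$
By (2.1), this is the equation $b_2\lambda_k^2-b_1\lambda_k+b_0=0$, where
$$b_2=\omega(1+\rho_{k-1}^2)P_{k-1}\|w_k\|^2,\qquad b_1=1+\omega P_{k-1}w_k^\top g_{k-1},$$
$$b_0=\omega P_{k-1}\zeta_k\big[(1+\rho_{k-1}^2)\zeta_k-u_{k-1}^\top g_{k-1}\big]-\omega\zeta_k .$$
The bound on $X_{k-1}$ gives $b_2=1+O(K\omega)$. Since $u_{k-1}^\top g_{k-1}=O(\omega)$, we have $b_0=O(\omega^2)$.

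For $k=1$ we have $b_1=1$. For $k\ge2$ we have $\omega P_{k-1}=\frac12+O(K\omega)$ and $\lambda_{k-1}=1+O(K\omega)$, so (4.6) gives
$$b_1=1-\tfrac12(\bar\xi_{k-1}+\bar\xi_k)\omega+O(\omega).$$
The equation therefore has a root $\lambda_k=b_1/b_2+O(\omega^2)=1+O(K\omega)$, which we choose. Then $g_k=v_k+O(K\omega)$ and $g_k^\top g_{k-1}=O(K\omega)$, so no restart occurs. Furthermore, $\rho_k=\omega\|w_k\|(1+O(\omega^2))$ and
$$P_k=\frac{1+O(\omega^2)}{\omega\lambda_k\|w_k\|^2}=\frac{(1+\rho_{k-1}^2)P_{k-1}}{b_1}\big(1+O(\omega^2)\big).$$

*The feedback.* Taking logarithms and using $\omega_k/\omega_{k-1}=1+O(\omega)$, we obtain $X_1=O(1)$ and
$$X_k=X_{k-1}+\tfrac18(\xi_{k-2}+3\xi_{k-1}+3\xi_k+\xi_{k+1})+O(1)\qquad(k\ge2).$$
Let $K\ge1$ bound these $O(1)$ terms. Then $|X_k-X_{k-1}|\le2K$.

If $X_{k-1}>6K$, then $k\ge5$ and $X_{k-4},\dots,X_{k-1}$ are all positive. The four controls in the last display then equal $-K$, so $X_k\le X_{k-1}$. The case $X_{k-1}<-6K$ is symmetric. Hence $|X_k|\le8K$.

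Since $K$ is now an absolute constant, (4.4) and (4.5) follow. □

### 4.4. A slow admissible run

*Proof of Theorem 4.1.* Take $a=3$, and apply Lemma 4.2 with $x_0=p_0$ and $\tau_k=\zeta_k=0$. On $Z=\{p_0,\dots,p_{N-1}\}$, prescribe the gradients $g_k$ and the values
$$f_0=H(0)+1,\qquad f_k=H(k)\quad(k\ge1).$$
By (4.3), distinct points of $Z$ are at distance at least $c$, and $|f_j-f_k|\le C\|p_j-p_k\|^2$. Also $\|g_k\|\le2$. The extension theorem therefore gives a function $F$ with these data and a $C$-Lipschitz gradient. For a large constant $M$, the function $f=F+MW_Z$ has the same data and satisfies (4.1).

Condition (2.3) holds because $g_{k+1}^\top d_k=0$. For $k\ge1$ we have $q_k=1$. By (4.5), the decrease demanded by (2.2) is then
$$\delta\rho_k^3\|g_k\|\ell_k=4\delta\omega_k^3(1+O(\omega_k)).$$
The actual decrease is $H(k)-H(k+1)=\omega_k^3(1+O(\omega_k))$, which is larger because $4\delta<\frac12$. For $k=0$, the demanded decrease is $O(\omega_0)$ and the actual decrease exceeds $1$. Thus all the steps are admissible. □

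### 4.5. A function for every line search rule

We now take $a=2$ and build a valley along the polygon $\bar x_0,\bar x_1,\dots$. Its floor will have slope of order $\omega^2$, whereas (2.3) only accepts slopes of order $\omega^3$. Every rule will then have to continue to the next vertex.

**The floor.** Let $\Pi(t)$, $0\le t\le N$, be the piecewise linear interpolant of the points $\bar x_k$. Let $Z$ be the set of points $z$ with $\|z-\Pi(t)\|\le\omega(t)^{3/2}$ for some $t$. We call such a $t$ a *parameter* of $z$. It satisfies $\|z-\Gamma(t)\|\le\omega(t)$.

By (4.3) and the smallness of $\omega$, every $x$ within a fixed distance $c_0$ of $\Gamma([0,N])$ has a unique nearest point $\Gamma(\pi(x))$. The implicit function theorem gives
$$\nabla\pi=\frac{\Gamma'(\pi)}{1-\Gamma''(\pi)^\top(x-\Gamma(\pi))}.$$
Thus $H\circ\pi$ has bounded first and second derivatives in this neighborhood.

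The values and gradients of $H\circ\pi$ on $Z$ satisfy the extension hypotheses with $M_0=O(1)$. For pairs at distance at most $c_0/2$ this follows from Taylor's formula, and for all other pairs from (4.3). Let $\Phi$ be an extension. For $z\in Z$ with parameter $t$,
$$\Phi(z)=H(t)+O(\omega(t)^3),\qquad \nabla\Phi(z)=-\omega(t)^2\Gamma'(t)+O(\omega(t)^3).\tag{4.7}$$

**The corners.** Fix $s_0\in(0,\frac1{60}]$ so that $\|\Gamma(t)-\Gamma(t')\|>7s_0$ whenever $|t-t'|\ge\frac12$. The closed balls $U_i$ of radius $3s_0$ about the points $\bar x_i$ are then disjoint. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ for $\|x\|\le2s_0$ and to $0$ for $\|x\|\ge3s_0$.

Define $\psi_i$ by $\psi_i(0)=0$ and
$$\psi_1'(s)=\min\{s,2\omega_1\},\qquad \psi_i'(s)=\min\{\max\{s,0\},2\omega_i\}\quad(i\ge2).$$
With $h_i(x)=T_i^\top(x-\bar x_i)$, put
$$G_i(x)=v_i^\top(x-\bar x_i)-\omega_ih_i(x)+\psi_i(h_i(x)).$$
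The definition of $\psi_i$ gives
$$G_i(x)\ge v_i^\top(x-\bar x_i)+\omega_i|h_i(x)|-2\omega_i^2.\tag{4.8}$$
For constants $A$ and $M$ chosen below, set
$$F(x)=A\Phi(x)+\sum_{i=1}^N\chi(x-\bar x_i)G_i(x)+MW_Z(x).$$

The next lemma controls the part of a search ray that lies well beyond its target.

**Lemma 4.3.** *In the setting of Lemma 4.2, let $1\le j<N$ and $x=p_j+su_{j-1}$ with $s\ge s_0$.*

*(a) If $z\in Z$ has parameter $t$, then $\|x-z\|\ge c(s\omega_j+\omega(t))$ and $|H(t)-H(j)|\le C\|x-z\|^2$.*

*(b) If $x\in U_i$ with $i\ge1$, then $G_i(x)\ge-C\operatorname{dist}(x,Z)^2$.*

*Proof.* (a) Put $b=\|x-z\|$. By (4.4), $(-1)^j\mathbf e^\top x=\frac14\omega_j+\frac12s\omega_j+O(s\omega_j^2)$. On the other hand, $|\mathbf e^\top z|\le\frac14\omega(t)+2\omega(t)^{3/2}$. Hence
$$b\ge\tfrac25s\omega_j+\tfrac14(\omega_j-\omega(t))-2\omega(t)^{3/2}.\tag{4.9}$$

Suppose $t$ and $j$ are near. Then $|t-j|\le C(s+b)$, so both $|\omega(t)-\omega_j|$ and $|H(t)-H(j)|$ are at most $C(s+b)\omega_j^2$. Now (4.9) gives $b\ge s\omega_j/3$, and both claims follow.

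Suppose they are far. Then (4.9) gives $s\omega_j\le3b+\omega(t)$. Since $\|\Sigma u_{j-1}\|\le C\omega_j$,
$$Y:=\|\Sigma(\Gamma(t)-\Gamma(j))\|\le b+\omega(t)+Cs\omega_j\le C(b+\omega(t)).$$
As $Y\ge\frac1{10}$ and $\omega$ is small, we get $b\ge cY$. Both claims follow from Lemma 4.1(c).

(b) Let $c_1>0$ be a small constant. If $s\omega_j\ge c_1$, then (a) bounds $\operatorname{dist}(x,Z)$ below by a constant. The claim then holds because $|G_i|\le1$ on $U_i$.

Assume $s\omega_j<c_1$. Then $\|\Sigma(\Gamma(i)-\Gamma(j))\|\le3s_0+Cc_1<\frac1{10}$, so $i$ and $j$ are near. Put $m=i-j$ and $\omega=\omega_i$. We have $s\le|m|+1$ and $(1+|m|)\omega\le Cc_1$. Expanding at $i$ gives
$$p_j-\bar x_i=-mT_i+\tfrac12m^2\omega\nu_i+\tfrac14\big((-1)^j-(-1)^i\big)\omega\mathbf e+O\big((1+|m|)^3\omega^2\big),$$
$$u_{j-1}=T_i-(m+\tfrac12)\omega\nu_i+\tfrac12(-1)^j\omega\mathbf e+O\big((1+|m|)^2\omega^2\big).$$
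Up to errors $O((1+|m|)^3\omega^2)$, we therefore have
$$h_i(x)=s-m,\qquad v_i^\top(x-\bar x_i)=\begin{cases}\omega\big(sm-\frac12(m^2+1)\big),&m\text{ odd},\\[2pt] \omega\big(s(m+1)-\frac12m^2\big),&m\text{ even}.\end{cases}$$
For small $c_1$, these errors are at most $(1+|m|)^2\omega/20\le(1+|m|)/20$. Since $|h_i(x)|\le\frac1{20}$, the case $m<0$ is impossible.

If $m\in\{0,1\}$, then $v_i^\top(x-\bar x_i)=\omega h_i(x)+O(\omega^2)$. By (4.8), $G_i(x)\ge-C\omega^2$, and (a) gives the claim.

If $m\ge2$, then $s\ge0.9m$, so the main term of $v_i^\top(x-\bar x_i)$ is at least $m^2\omega/4$. The error is at most $m^2\omega/8$, and (4.8) gives $G_i(x)\ge0$. □

*Proof of Theorem 4.2.* Start Lemma 4.2 from $x_0=p_1-4\omega_1u_0$. Whenever $x_k$ and $g_k$ have been determined, we add to $F$ the correction
$$E_k(x)=\chi\Big(\frac{x-x_k}{\eta\omega_k}\Big)\,\big(g_k-\nabla F(x_k)\big)^\top(x-x_k),$$
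where $\eta\in(0,1]$ is a small constant. At iteration $k\le N-2$, the rule is applied to $F+E_0+\dots+E_k$.

We prove by induction that it returns a point
$$x_{k+1}=p_{k+1}+\tau_{k+1}u_k\quad\text{with}\quad|\tau_{k+1}|\le\omega_{k+1},\quad|\zeta_{k+1}|\le\omega_{k+1},\tag{4.10}$$
where $\zeta_{k+1}=\nabla F(x_{k+1})^\top u_k$. Lemma 4.2 then supplies $g_{k+1}$.

Put $j=k+1$ and $\omega=\omega_j$. Write the points of ray $k$ as $p_j+su_k$, and let $\varphi(s)$ be the value of the current function there. By (4.4), the points of the ray with $s\le\omega^{3/4}$ lie within $O(\omega^{7/4})$ of $\Pi$. They therefore belong to $Z$, where $W_Z$ and its gradient vanish. The points with $s\le s_0$ meet no ball $U_i$ other than $U_k$ and $U_{k+1}$.

*Step 1: the corrections do not interfere.* Each $x_i$ lies in $Z$. By Lemma 4.3(a), we can fix $\eta$ so that the support of $E_i$ misses the part $s\ge s_0$ of every ray.

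For $i\ge1$, this support lies in $U_i$, so it meets only rays $i-1$ and $i$. The support of $E_0$ lies in $U_1$, behind $x_1$, and meets only ray $0$. The supports are pairwise disjoint.

For $i\ge1$, the vector $g_i-\nabla F(x_i)$ is orthogonal to $u_{i-1}$, so $E_i$ vanishes on ray $i-1$. Thus adding $E_i$ changes nothing that the rule has already seen, and it makes the gradient at $x_i$ equal to $g_i$.

For $i\ge1$, both $g_i$ and $\nabla F(x_i)$ equal $v_i+O(\omega_i)$. Hence $\nabla E_i$ is $C$-Lipschitz. Since $u_i-u_{i-1}=O(\omega_i)$, the slope of $E_i$ along ray $i$ is $O(\omega_i^2)$. These constants do not depend on $A$ or $M$, because $A\omega_i\le1$ for large $r_0$.

*Step 2: the part $s\le\omega^{3/4}$.* By (4.4), for $|s|\le2$,
$$G_j(p_j+su_k)=\psi_j(s)+O(\omega^2),\qquad u_k^\top\nabla G_j(p_j+su_k)=\psi_j'(s)+O(\omega^2).\tag{4.11}$$

Let $k\ge1$. The points of the ray in $U_k$ have the form $\bar x_k+s'u_k+O(\omega^2)$ with $s'\ge-\omega_k$. At these points,
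$$G_k=\psi_k(s')-2\omega_ks'+O(\omega^2)=O(\omega^2),$$
$$u_k^\top\nabla G_k=\psi_k'(s')-2\omega_k+O(\omega^2)\le C\omega^2 .$$
Together with (4.7), (4.11) and Step 1, this gives $\varphi'(s)\le(C_1-A)\omega^2$ for $s\le0$, where $C_1$ is independent of $A$ and $M$. Fix $A=C_1+1$. Then
$$\varphi'(s)\le-\omega^2\quad(s\le0),\qquad \varphi'(s)=\min\{s,2\omega\}+O(\omega^2)\quad(0\le s\le\omega^{3/4}).$$
Condition (2.3) requires $|\varphi'(s)|\le\sigma\rho_k^2|g_k^\top u_k|=O(\omega^3)$. On this part of the ray it can therefore hold only for $0<s\le C\omega^2$. Any such step satisfies (4.10).

Let $k=0$. The slope of $F$ is $\min\{s,2\omega\}+O(\omega^2)$ for $-4\omega\le s\le\omega^{3/4}$. In particular, $(g_0-\nabla F(x_0))^\top u_0=O(\omega^2)$, so adding $E_0$ preserves this formula. Condition (2.3) requires $|\varphi'(s)|\le4\sigma\omega_0<\omega_0/2$, which again gives (4.10).

*Step 3: the rest of the ray is too high.* The estimates above show that the current value at $x_k$ is at most $AH(j)+C\omega^2$.

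Suppose $\omega^{3/4}\le s\le s_0$. The point is within $O(\omega)$ of $\Pi(j+s)$, so $\Phi\ge H(j)-C\omega^2$ there. By (4.11),
$$\varphi(s)\ge AH(j)+2\omega^{7/4}-C\omega^2,$$
which exceeds the value at $x_k$.

Suppose $s\ge s_0$, and let $b$ be the distance from the point to $Z$. Apply (4.7) and Lemma 4.3(a) at a nearest point of $Z$. This gives $b\ge c\omega$ and $\Phi\ge H(j)-Cb^2$. By Lemma 4.3(b),
$$\varphi(s)\ge AH(j)+(M-C)b^2,$$
with $C$ independent of $M$. For a large constant $M$, this also exceeds the value at $x_k$.

The rule cannot increase the function, so its step lies in the part treated in Step 2. This proves (4.10).

*Step 4: the final function.* Let $f=F+\sum_{k<N}E_k$. By Step 1, the rule receives the same input on $f$ as it did during the construction, so it produces the same iterates.

The corner terms have disjoint supports, as do the corrections. Their gradients are $C$-Lipschitz, except that $\nabla E_0$ is $Cr_0$-Lipschitz. Hence $\nabla f$ is $Cr_0$-Lipschitz. For large $M$, (4.7) gives $f\ge\operatorname{dist}(\cdot,Z)^2-1$ and $f(x_0)\le CB$. Finally, $\|g_0\|\ge c/r_0$, and $\|g_k\|>1$ for $1\le k<N$. Thus (4.1) holds. □

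**Remark 4.1.** Theorems 3.1, 4.1 and 4.2 also hold for the PRP method with Powell's restart. In (2.1) and the proof of Lemma 4.2, replace $1+\rho^2$ by $1$. In the definitions of $g_0$ and $x_0$, replace the factor $4$ by $2$. The constructed runs never restart and have $\beta_k>0$, so both lower bounds also apply to unrestarted PRP and to its positive part.

## 5. Conclusions

The convergence theorem of [1] is true, and in dimension $n\ge11$ its sharp quantitative form is $\Theta(\epsilon^{-5})$. A careful choice among the admissible steps gains exactly one power of $\epsilon$. No deterministic rule based on the search rays gains more, and neither does exact minimization. Returning to the ordinary strong Wolfe conditions gains at least two powers.

These are worst-case statements, and they do not conflict with the numerical experience reported in [1]. Our lower bounds leave open the dimensions below $11$. Theorem 4.2 also leaves open randomized rules and rules that use full gradients at trial points.
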